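# Hidden Convexity and Global Convergence of Mutual Information Regularized Self-Labeling with Random Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering-based self-supervised learning trains a model on labels that the model itself produces. We determine where this loop leads for Mutual Information Regularized Assignment (MIRA) and for SwAV in an idealized setting: free unnormalized features, frozen Gaussian prototypes, and any finite augmentation graph with an invertible transition operator. In the limit of many prototypes, the expected update at every batch size is gradient ascent on an objective that is *concave* in the Gram matrix of the features. Under a temperature condition, which the published MIRA hyperparameters satisfy, and a spectral lower bound on the feature dimension, the optimal Gram matrix is unique and every suboptimal equilibrium is unstable. With a finite but sufficiently large number of prototypes, mini-batch SGD with small occasional perturbations approaches the optimal value from any initialization in polynomially many steps. We also obtain the exact collapse threshold and, for graphs with a class block structure, class margins that do not require equal class sizes.

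## 1 Introduction

Clustering-based methods are among the most successful ways to learn visual representations without labels [1, 2, 3]. They assign a soft pseudo-label to one view of an image and train the model to predict it from another view. Since the targets come from the model, training could collapse or lock in an early mistake.

Lee et al. [1] introduced MIRA to address this problem. Its pseudo-labels solve a convex problem that rewards mutual information (MI) between labels and data. The authors argue that this avoids both collapse and the suboptimal solutions of direct MI maximization. Their theory, however, covers one assignment for a fixed model. It does not say whether *training* maximizes anything, or whether its outcome depends on the initialization.

In this paper, we answer these questions for a model that keeps the exact MIRA assignment, the swapped prediction loss, the stop-gradient and finite mini-batches. We idealize the architecture. Features are free, unnormalized vectors on a finite set of views, and prototypes are drawn from a Gaussian and frozen. We also assume that the augmentation operator is invertible.

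We find that, with many prototypes, the whole loop solves a convex program. For fixed features, the assignment problem has one Lagrange multiplier for each sample. After these multipliers are optimized, its dual value is concave in the Gram matrix of the features. Swapped prediction ascends this value minus a linear penalty for sensitivity to augmentation.

Within this model, and under the conditions (A1)–(A2) on temperature and feature dimension, we prove the following:

- **A unique solution.** With infinitely many prototypes, the optimal representation is unique up to an orthogonal map, and all other equilibria are strict saddles (Theorem 1).
- **Global convergence.** With sufficiently many prototypes, perturbed mini-batch SGD comes within $\epsilon$ of the optimal value in polynomially many steps, even from a collapsed start (Theorem 2).
- **What is learned.** We give a necessary and sufficient condition for collapse at each batch size. We also bound what the pseudo-labels retain and, under a block assumption, the distances between classes (Theorem 3).

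## 2 Related works

**Self-supervised learning.** SeLa [3] and SwAV [2] impose equipartition of the labels, which MIRA relaxes. Fixed random targets go back to Bojanowski and Joulin [4], and [2] reports only a small loss from freezing random prototypes. We use the augmentation graph of HaoChen et al. [5], whose spectral contrastive loss reduces to matrix approximation.

**Collapse preventing.** Tian et al. [6] analyze self-distillation with linear networks. The closest dynamical result is due to Arbel et al. [7], who treat free encoders with a linear predictor and squared loss. They show that collapse is stable for those dynamics, and they design a different objective whose stable equilibria are global optima. For clustering losses, Sansone et al. [8] characterize the global minima of a purpose-built objective, and Kittler et al. [9] give an information-theoretic derivation. We know of no earlier proof that MIRA or SwAV training reaches a global optimum on general augmentation graphs.

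**Information maximization.** Concavity properties of Shannon MI in Gaussian channels are classical; see Payaró and Palomar [10]. MIRA leads instead to Augustin information [11] of order above one, which resembles a spin glass free energy. Auffinger and Chen [12] proved Guerra's conjecture that the Parisi formula is concave in the squared inverse temperature. Concavity in the coupling variances of finite Ising systems appears in [13, Lemma 1.1], where it is credited to earlier work. That statement is a symmetric case of the endpoint $\beta=1$ of our Proposition 1, and we claim no priority for this endpoint. MIRA requires $\beta<1$, and uniqueness requires strict concavity. Our self-contained proof uses Hörmander's $L^2$ method [14], with a gain of a factor two in the spirit of [15].

**Low-rank optimization.** Passing from a convex matrix problem to its factorization follows Burer and Monteiro [16] and Journée et al. [17]. A benign landscape of this kind is known for the supervised contrastive loss [18]. We borrow the use of occasional perturbations from Jin et al. [19].

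## 3 Method

We first describe the training loop (Sec. 3.1). We then state the concavity property (Sec. 3.2) and derive the objective of training (Sec. 3.3). The main proofs are in the Appendix.

### 3.1 Pseudo-labeling with random prototypes

**Data.** Let $\mathcal X$ be a set of $n\ge2$ views. A positive pair $(x,x')$ has a symmetric law with marginal $\mu>0$. Inner products and norms of functions are those of $L^2(\mu)$. The augmentation operator is $Tf(x)=\mathbb E[f(x')\mid x]$. It is positive semidefinite whenever the two views are i.i.d. given the image, and we assume throughout that it is positive definite. Its eigenvalues are $1=\lambda_1\ge\dots\ge\lambda_n>0$, and we set $\lambda_j=0$ for $j>n$. A batch consists of $B\ge2$ independent pairs $(x_i,x_i')$.

**Model.** The encoder is an arbitrary map $h:\mathcal X\to\mathbb R^d$, and a prototype $c\in\mathbb R^d$ has logit $h(x)\cdot c$. The prototype distribution $\pi$ is either $\pi_\infty=\mathcal N(0,I_d)$ or the empirical measure $\pi_K$ of $K$ independent draws from it. We write label distributions as densities with respect to $\pi$.

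MIRA has a trade-off parameter $\beta\in(0,1)$ and temperatures $\tau_t,\tau_s$. Put $\tau_0=(1-\beta)\tau_t$. We include SwAV as $\beta=1$, with $\tau_0$ its Sinkhorn temperature. Define
$$s=1-\beta,\qquad \theta=h/\tau_0,\qquad \gamma=\tau_s/\tau_0 .$$

**Assignment.** For $y\in\mathbb R^B$, let $\ell(y)=\log\sum_ie^{y_i}$ and $\ell_s=(e^{s\ell}-1)/s$, with $\ell_0=\ell$. Given a batch, put $Y_i=\theta(x_i)\cdot c$ with $c\sim\pi$, and let $a\in\mathbb R^B$ minimize
$$\mathbb E\,\ell_s(a+Y)-\frac1B\sum_ia_i. \tag{1}$$
The minimizer exists and is unique, up to a common shift when $s=0$ (Appendix A.2). The pseudo-labels and their mean are
$$w_i(c)=B\,e^{a_i+Y_i-\beta\ell(a+Y)},\qquad \bar w=\frac1B\sum_iw_i=e^{s\ell(a+Y)}. \tag{2}$$
Optimality of $a$ says that $\int w_i\,d\pi=1$.

For $\beta<1$, we have $w_i\propto\bar w^{-\beta/(1-\beta)}p_i^{1/(1-\beta)}$, where $p_i\propto e^{h(x_i)\cdot c/\tau_t}$ is the model probability. By [1, Proposition 1], this condition characterizes the MIRA assignment. For $\beta=1$, we have $\bar w\equiv1$, and (2) is the Sinkhorn assignment.

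**Model training.** Let $\Lambda(u)=\log\int e^{u\cdot c}d\pi$ and $\bar c_i=\int c\,w_i\,d\pi$. The cross-entropy for predicting $w_i$ from $x_i'$ at temperature $\tau_s$ is
$$\Lambda(\theta(x_i')/\gamma)-\theta(x_i')\cdot\bar c_i/\gamma .$$
With the targets held fixed, an SGD step in $L^2(\mu)$ with learning rate $\eta\gamma^2$ is
$$\theta(x)\leftarrow\theta(x)+\frac{\eta\gamma}{B\mu(x)}\sum_{i:\,x_i'=x}\Big(\bar c_i-\nabla\Lambda\big(\theta(x)/\gamma\big)\Big). \tag{3}$$
We write the expected increment as $\eta\,\mathcal V_\pi(\theta)$. Averaging (3) with the step in which the two views are exchanged changes none of our arguments.

### 3.2 Concavity of the assignment value

For $\pi=\pi_\infty$, the vector $Y$ has law $\mathcal N(0,G)$, where $G$ is the Gram matrix of the batch. Let $\Phi(G)$ be the minimum of (1), and define
$$P_{ij}(G)=\int\frac{w_iw_j}{B\bar w}\,d\pi_\infty .$$
This matrix is positive semidefinite and doubly stochastic. Let $\Pi=I-\mathbf 1\mathbf 1^\top/B$, and let $\|D\|_\infty$ denote the largest absolute entry of a matrix $D$.

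**Proposition 1.** *Let $\beta\in(0,1]$, $G_0,G_1\succeq0$, $D=G_1-G_0$ and $G_t=G_0+tD$. Then $t\mapsto\Phi(G_t)$ is $C^1$ on $[0,1]$ and smooth on $(0,1)$, with*
$$\frac{d}{dt}\Phi(G_t)=\frac1{2B}\operatorname{tr}\big[(I-\beta P(G_t))D\big],\qquad -\frac12\|D\|_\infty^2\le\frac{d^2}{dt^2}\Phi(G_t)\le0 .$$
*The last inequality is strict if $\Pi D\Pi\ne0$.*

### 3.3 Representation learning as a convex program

Let $G$ now be a positive semidefinite kernel on $\mathcal X$, viewed also as an integral operator on $L^2(\mu)$. A batch $\mathbf x=(x_1,\dots,x_B)$ selects the matrix $G_{\mathbf x}=(G(x_i,x_j))_{ij}$. The kernel of an encoder is $G_\theta(x,x')=\theta(x)\cdot\theta(x')$. Define
$$J(G)=\mathbb E_{\mathbf x}\Phi(G_{\mathbf x})-\frac1{2\gamma}\operatorname{tr}(T^{-1}G), \tag{4}$$
and the self-adjoint operators
$$P_Gf(x)=\mathbb E\Big[\sum_jP_{1j}(G_{\mathbf x})f(x_j)\,\Big|\,x_1=x\Big],\qquad M_G=I-\beta P_G-\gamma^{-1}T^{-1}.$$
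We have $0\preceq P_G\preceq I$ and $P_G1=1$. By Proposition 1, $J$ is concave with gradient $M_G/2$, so
$$J(G')\le J(G)+\tfrac12\operatorname{tr}\big[M_G(G'-G)\big]. \tag{5}$$

Gaussian integration by parts in (2) gives $\bar c_i=\theta(x_i)-\beta\sum_jP_{ij}\theta(x_j)$. Moreover, $\nabla\Lambda(u)=u$, and $x_i'$ is independent of $\bar c_i$ given $x_i$. Taking expectations in (3) therefore yields
$$\mathcal V_{\pi_\infty}(\theta)=\gamma T(I-\beta P_{G_\theta})\theta-\theta=\gamma TM_{G_\theta}\theta=\gamma T\,\nabla_\theta J(G_\theta). \tag{6}$$
Thus the expected update is preconditioned gradient ascent on $J$, despite the stop-gradient.

**Relation to infomax.** For $\beta<1$, write MIRA's assignment objective at (2) as $-\beta\mathcal I$. The quantity $\mathcal I$ is the Augustin information of order $1/(1-\beta)$ of the channel $i\mapsto p_i$ with uniform input [11]. Substituting (2) gives
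$$s\big(J(G_\theta)-\log B\big)=\beta\,\mathbb E\,\mathcal I-\frac1{2\tau_t^2}\Big\langle h,\Big(\frac{\tau_t}{\tau_s}T^{-1}-I\Big)h\Big\rangle .$$
Training therefore maximizes information minus a power cost, and features that augmentation destroys are expensive. The proofs do not use this interpretation.

## 4 Results

We work in the setting of Sec. 3.1 and assume:

- **(A1)** $\gamma\ge1$ and $\gamma(1-\beta)<1$.
- **(A2)** $\gamma\lambda_d<1$.

For MIRA, (A1) reads $(1-\beta)\tau_t\le\tau_s<\tau_t$. The values $\tau_s=0.1$, $\tau_t=0.225$ and $\beta=2/3$ of [1] satisfy it, with $\gamma=4/3$. Condition (A2) says that $d$ exceeds the number of eigenvalues of $T$ in $[1/\gamma,1]$. This number can be far smaller than $n$.

### 4.1 Main results

**Theorem 1 (unique solution).** *Assume (A1)–(A2). Then $J$ has a unique maximizer $G^*$ among all positive semidefinite kernels, and $\operatorname{rank}G^*<d$. If $\mathcal V_{\pi_\infty}(\theta)=0$ and $G_\theta\ne G^*$, then $\theta$ is a linearly unstable equilibrium of $\dot\theta=\mathcal V_{\pi_\infty}(\theta)$. It is also a strict saddle: $J(G_\theta)$ increases to second order in some direction.*

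Collapse is itself an equilibrium of (6), so we allow small perturbations. *Perturbed SGD* runs in rounds. Each round adds to $\theta$ a uniformly random vector of fixed norm in $L^2(\mu;\mathbb R^d)$, and then performs a fixed number of steps (3) on fresh batches.

**Theorem 2 (global convergence).** *Assume (A1)–(A2) and let $\epsilon\in(0,1)$. Let $N$ be an upper bound for*
$$d,\quad B,\quad\gamma,\quad\frac1{\min\mu},\quad\frac1{\lambda_n},\quad\frac1{1-\gamma(1-\beta)},\quad\frac1{1-\gamma\lambda_d},\quad\frac1\epsilon .$$
*There is a schedule for perturbed SGD, depending only on $N$, with $N^{O(1)}$ steps and perturbations of norm at most $\epsilon$, for which the following holds. For almost every sequence of Gaussian prototypes there is $K_0$ such that, for all $K\ge K_0$ and every initialization of norm at most $N$, the last iterate satisfies*
$$J(G_\theta)\ge J(G^*)-\epsilon\qquad\text{with probability at least }1-\epsilon .$$

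The exponent is absolute. The proof of Theorem 1 shows that $J$ has compact superlevel sets, so near-optimal kernels tend to $G^*$ as $\epsilon\to0$. Different initializations therefore lead to the same geometry.

### 4.2 Analysis

To measure what the labels retain, draw a batch, a uniform index $i$ and a label $c\sim w_i\pi_\infty$. For $g:\mathcal X\to\mathbb R$, Bayes' rule gives
$$\langle g,P_Gg\rangle=\mathbb E\big[\mathbb E[g(x_i)\mid\mathbf x,c]^2\big].$$
This is the part of $\|g\|^2$ explained by the pseudo-label and the batch.

**Theorem 3 (the learned representation).** *Assume (A1)–(A2), and let $G_{\theta^*}=G^*$.*

*(a) The encoder $\theta^*$ is constant if and only if $\gamma(1-\beta/B)\lambda_2\le1$.*

*(b) Every linear combination $g$ of the coordinates of $\theta^*$ satisfies $\langle g,Tg\rangle\ge\|g\|^2/\gamma$. Every $g$ spanned by eigenfunctions of $T$ with eigenvalues at least $\rho>0$ satisfies*
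$$\langle g,P_{G^*}g\rangle\ge\frac1\beta\Big(1-\frac1{\gamma\rho}\Big)\|g\|^2 .$$

*(c) Partition $\mathcal X$ into classes, and let $\mathcal C$ be the space of functions constant on each class. Suppose that $T\mathcal C\subseteq\mathcal C$, that $T\succeq\rho I$ on $\mathcal C$ with $\rho>0$, and that $T\preceq\gamma^{-1}I$ on $\mathcal C^\perp$. Then $\theta^*$ is constant on each class, and distinct classes $A,A'$ satisfy*
$$|\theta^*(A)-\theta^*(A')|^2\ge\frac4\beta\Big(1-\frac1{\gamma\rho}\Big)-\frac8B\Big(\frac1{\mu(A)}+\frac1{\mu(A')}\Big).$$

**Batch size.** With the hyperparameters of [1], the collapse threshold for $\lambda_2$ is $\frac34(1-\frac2{3B})^{-1}$. It moves by less than $10^{-3}$ between $B=4096$ and $B=512$.

**Class imbalance.** When $\gamma\rho>1$, the margin in (c) requires only that both classes appear a sufficiently large constant number of times in an average batch. It does not otherwise depend on the number of classes or on their relative sizes.

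**Temperatures.** By (6), the mean feature obeys $\frac d{dt}\mathbb E\theta=(\gamma(1-\beta)-1)\mathbb E\theta$. For MIRA, a nonzero mean therefore diverges if $\tau_s>\tau_t$. This gives a reason for the choice $\tau_t>\tau_s$ in [1].

## 5 Discussion

**Conclusion.** With free features and many frozen Gaussian prototypes, the convexity of MIRA extends from one assignment to the whole training loop. Under (A1)–(A2), perturbed training finds the global solution of an infomax problem, and the optimality conditions determine when that solution collapses.

**Limitations.** Practical systems learn their prototypes, normalize their features and use a neural encoder. Our theorems cover none of these. We assume exact assignments and give no explicit bound on $K_0$. The step count is polynomial in $1/\min\mu$, which is at least the number of views, and its exponent is large.

## A Appendix

We use two classical facts [20]. Marginals of log-concave functions are log-concave (Prékopa). A probability density $e^{-W}$ with $\nabla^2W\succeq I$ has covariance at most $I$ (Brascamp–Lieb).

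### A.1 An inequality for log-concave measures

On $\mathbb R^k$, $k\ge2$, let $\ell$ be the log-sum-exp function. Put $m=\nabla\ell$, $m_*=\min_im_i$ and $C=\nabla^2\ell=\operatorname{diag}(m)-mm^\top$. For symmetric matrices, write $\langle D,D'\rangle_C=\operatorname{tr}(DCD'C)$. Given a symmetric $D$ and a vector $b$, let
$$\mathcal L_b=\sum_{ij}D_{ij}\partial_i\partial_j+\sum_ib_i\partial_i,\qquad F_i=(e_i-m)^\top D(e_i-m).$$

The derivatives of $\ell$ are the cumulants of the basis vector $e_i$ with $i\sim m$. The terms of order four, three and two in $\mathcal L_b^2\ell$ are therefore $\operatorname{Var}(F_i)-2\|D\|_C^2$, $2\operatorname{Cov}(F_i,b_i)$ and $\operatorname{Var}(b_i)$. Hence
$$\mathcal L_b^2\ell=\operatorname{Var}_{i\sim m}(F_i+b_i)-2\|D\|_C^2. \tag{7}$$

**Lemma 1.** *Let $\nu=e^{-V}dy$ be a finite measure on $\mathbb R^k$ with $V$ smooth. Suppose that $\nabla^2V\succeq\kappa\Pi$, where $\kappa\in[0,1]$ and $\Pi$ is any orthogonal projection with $\Pi\mathbf 1=0$. Then*
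$$\min_b\int\mathcal L_b^2\ell\,d\nu\le-\frac\kappa2\|\Pi D\Pi\|_F^2\int m_*^2\,d\nu .$$

*Proof.* Put $p_i=m_ie^{-V}$. Let $\mathcal H$ be the Hilbert space of families $(\phi_i(y))_{i\le k}$ with $\|\phi\|^2=\sum_i\int p_i\phi_i^2$. The families $b_i+g(y)$, with $b\in\mathbb R^k$ and $g\in L^2(\nu)$, form a closed subspace $\mathcal A$. By (7), the minimum in the lemma equals
$$\operatorname{dist}(F,\mathcal A)^2-2\int\|D\|_C^2\,d\nu. \tag{8}$$

*Step 1: test functions.* For $f_1,\dots,f_k\in C_c^\infty$, define
$$\xi_i=(\mathcal Df)_i:=\nabla f_i-\sum_jm_j\nabla f_j,\qquad r_i=-p_i^{-1}\operatorname{div}(p_i\xi_i).$$
Let $\mathcal R$ be the space of all such $r$. Since $\sum_im_i\xi_i=0$, we have $\sum_ip_ir_i=0$. Also $\int p_ir_i=0$ for each $i$. Thus $\mathcal R\perp\mathcal A$. We claim that $\mathcal R$ is dense in $\mathcal A^\perp$.

Let $\phi\in\mathcal H$ be orthogonal to $\mathcal R$. Since $p_i\xi_i=e^{-V}\sum_jC_{ij}\nabla f_j$, the differences $u_i=\phi_i-\phi_k$ satisfy
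$$\sum_{i<k}\operatorname{div}(e^{-V}C_{ij}\nabla u_i)=0\qquad(j<k)$$
as distributions. The matrix $(C_{ij})_{i,j<k}$ is positive definite. After multiplying by its inverse, the system expresses each $\Delta u_i$ through first derivatives with smooth coefficients. By interior elliptic regularity, $u$ is smooth.

Subtract from $\phi$ the function $\sum_jm_j\phi_j$, which belongs to $\mathcal A$. We may then assume that $\phi$ is smooth and $\sum_jm_j\phi_j=0$. Take $f=\chi^2\phi$ for a cutoff $\chi$, so that $\xi_i=\chi^2(\mathcal D\phi)_i+2\chi\phi_i\nabla\chi$. Then
$$0=\langle r,\phi\rangle=\sum_i\int p_i\,\xi_i\cdot\nabla\phi_i=\sum_i\int p_i\,\xi_i\cdot(\mathcal D\phi)_i .$$
Cauchy–Schwarz gives $\|\chi\mathcal D\phi\|\le2\sup|\nabla\chi|\,\|\phi\|$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $\mathcal D\phi=0$. All differences $\phi_i-\phi_j$ are therefore constant, so $\phi\in\mathcal A$. This proves the claim, and consequently
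$$\operatorname{dist}(F,\mathcal A)^2=\sup_{r\in\mathcal R}\big(2\langle r,F\rangle-\|r\|^2\big). \tag{9}$$

*Step 2: the linear term.* Let $\Xi$ be the matrix with columns $\xi_i$, and let $\Sigma=(\Xi+\Xi^\top)/2$. We have $\nabla F_i=-2CD(e_i-m)$ and $\sum_im_i(e_i-m)\xi_i^\top=C\Xi^\top$. Hence
$$\langle r,F\rangle=\sum_i\int p_i\,\xi_i\cdot\nabla F_i=-2\int\langle\Sigma,D\rangle_C\,d\nu. \tag{10}$$

*Step 3: the quadratic term.* The Hessian of $-\log p_i$ is $\nabla^2V+C$. Two integrations by parts give the Bochner identity
$$\|r\|^2=\sum_i\int p_i\Big(\operatorname{tr}\big[(\nabla\xi_i)^2\big]+\xi_i^\top(\nabla^2V+C)\xi_i\Big),$$
where $\nabla\xi_i$ is the Jacobian matrix.

Differentiating $\sum_im_i\xi_i=0$ shows that the mean Jacobian is $\sum_im_i\nabla\xi_i=-\Xi C$. Each $\nabla\xi_i$ differs from this mean by the *symmetric* matrix $\nabla^2f_i-\sum_jm_j\nabla^2f_j$, whose square has nonnegative trace. Therefore
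$$\sum_im_i\operatorname{tr}\big[(\nabla\xi_i)^2\big]\ge\operatorname{tr}(\Xi C\Xi C).$$
Since $\Xi m=0$, we also have $\sum_im_i\xi_i\xi_i^\top=\Xi C\Xi^\top$. Moreover,
$$\operatorname{tr}(\Xi C\Xi C)+\operatorname{tr}(C\Xi C\Xi^\top)=2\|\Sigma\|_C^2 .$$

The formula $v^\top Cv=\min_t\sum_im_i(v_i-t)^2$ implies $C\succeq m_*\Pi$. It follows that $\operatorname{tr}(\Pi\Xi C\Xi^\top)\ge m_*\|\Pi\Xi\Pi\|_F^2\ge m_*^2\|\Pi\Sigma\Pi\|_F^2$. Altogether,
$$\|r\|^2\ge\int\big(2\|\Sigma\|_C^2+\kappa m_*^2\|\Pi\Sigma\Pi\|_F^2\big)\,d\nu. \tag{11}$$

*Step 4: completing the square.* By (10) and (11),
$$2\langle r,F\rangle-\|r\|^2-2\int\|D\|_C^2\,d\nu\le-\int\big(2\|D+\Sigma\|_C^2+\kappa m_*^2\|\Pi\Sigma\Pi\|_F^2\big)\,d\nu .$$
Since $\|D+\Sigma\|_C\ge m_*\|\Pi(D+\Sigma)\Pi\|_F$, the last integrand is at least $\frac\kappa2m_*^2\|\Pi D\Pi\|_F^2$. Now apply (8) and (9). ∎

### A.2 Proof of Proposition 1

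*Regularity.* The Hessian $\nabla^2\ell_s=e^{s\ell}(\operatorname{diag}m-\beta mm^\top)$ is positive definite for $s>0$. For $s=0$ it is positive definite on $\mathbf 1^\perp$, and we restrict $a$ and $b$ to this subspace.

Write $\bar a=\frac1B\sum_ia_i$. By Jensen's inequality, (1) is at least $\ell_s(a+\mathbb EY)-\bar a$. This bound is coercive. Indeed, $\ell(y)-\bar y\ge0$ controls $\Pi y$, and for $s>0$ the difference $\ell_s-\ell\ge0$ controls $|\ell|$. So the minimizer exists and is unique for both $\pi_K$ and $\pi_\infty$. In the Gaussian case, writing $Y=G^{1/2}Z$ with $Z$ standard shows that $a$, $\Phi$ and $P$ are continuous in $G\succeq0$.

Let $Y_t=\sqrt{1-t}\,Y_0+\sqrt t\,Y_1$, with independent $Y_j\sim\mathcal N(0,G_j)$. For smooth $\varphi$ whose derivatives grow at most exponentially, Gaussian integration by parts gives
$$\partial_t\,\mathbb E\varphi(a+Y_t)=\tfrac12\sum_{ij}D_{ij}\,\mathbb E\,\partial_i\partial_j\varphi(a+Y_t).$$
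By the implicit function theorem, $\Phi(G_t)$ is smooth on $(0,1)$. Likewise, $\Phi$ is smooth on the open cone.

The envelope theorem and the identities $\mathbb E[e^{s\ell}m_i]=1/B$ and $\mathbb E[e^{s\ell}m_im_j]=P_{ij}/B$ give the first derivative, which extends continuously to the endpoints. The Schur complement formula for a partial minimum gives
$$\frac{d^2}{dt^2}\Phi(G_t)=\frac14\min_bQ(b),\qquad Q(b)=\mathbb E\,\mathcal L_b^2\ell_s(a+Y_t),$$
where $a$ is the minimizer at $t$. The polynomial $Q$ has a positive definite quadratic part, so its minimum is continuous in its coefficients. Put $\kappa=1/(1+\|G_t\|_{\rm op})$.

*The case $s=0$.* Apply Lemma 1 to $\mathcal N(a,G_t+\delta I)$ and let $\delta\downarrow0$. This gives $\min Q\le-c\|\Pi D\Pi\|_F^2$ for some $c>0$. Since $C\preceq\operatorname{diag}m$, (7) also gives
$$\mathcal L_b^2\ell\ge-2\sum_{ij}m_im_jD_{ij}^2, \tag{12}$$
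and so $Q\ge-2\|D\|_\infty^2$.

*The case $0<s<1$.* Add a coordinate $y_0$, and let $\hat\ell$ be log-sum-exp on $\mathbb R^{B+1}$. Pad $D$ and $\Pi$ with zeros. Expression (7) is unchanged by a common shift of $b$, so we may take $b_0=0$. A translation in $\tau$ gives
$$\int_{\mathbb R}\hat\ell(0,y+\tau\mathbf 1)e^{-s\tau}d\tau=c_se^{s\ell(y)},\qquad c_s=\int_{\mathbb R}\log(1+e^\tau)e^{-s\tau}d\tau\in(0,\infty). \tag{13}$$

For $\delta\in(0,1)$, let $\hat G_\delta=(0\oplus G_t)+\delta I$, and define the finite measure
$$\nu_\delta=\int_{-1/\delta}^\infty\mathcal N\big((0,a+\tau\mathbf 1),\hat G_\delta\big)\,e^{-s\tau}d\tau .$$
We have $\hat G_\delta^{-1}\succeq\kappa\Pi$ and $\Pi(0,\mathbf 1)=0$. Thus the factor $\exp(-\frac\kappa2|\Pi(y-(0,a))|^2)$ can be taken out of the integral defining the density. What remains under the integral is jointly log-concave in $(y,\tau)$. By Prékopa's theorem, Lemma 1 applies to $\nu_\delta$.

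Every derivative of $\hat\ell$ of positive order in $y_1,\dots,y_B$ is a polynomial in $m_1,\dots,m_B$ without constant term. At $(y_0,y+\tau\mathbf 1)$ it is therefore $O(\min\{1,e^{\tau+\ell(y)-y_0}\})$. Against $e^{-s\tau}d\tau$, this bound integrates to $O(e^{s(\ell(y)-y_0)})$. Dominated convergence and (13) give, coefficient by coefficient,
$$\int\mathcal L_b^2\hat\ell\,d\nu_\delta\longrightarrow s\,c_s\,Q(b).$$
By Fatou's lemma, $\liminf_{\delta\to0}\int m_*^2\,d\nu_\delta>0$. Hence again $\min Q\le-c\|\Pi D\Pi\|_F^2$ with $c>0$.

Finally, (12) gives $\mathcal L_b^2\hat\ell\ge-2\|D\|_\infty^2\sum_{i\ge1}\partial_i\hat\ell$. Passing to the same limit yields
$$Q(b)\ge-2\|D\|_\infty^2\sum_i\mathbb E\,\partial_i\ell_s(a+Y_t)=-2\|D\|_\infty^2. \qquad∎$$

### A.3 Proof of Theorem 1

*Existence.* Let $s'=(s+1/\gamma)/2\in(0,1)$. We have $\ell_s\le\ell_{s'}$ and $e^{s'\ell(y)}\le\sum_ie^{s'y_i}$. Testing (1) with $a_i=-s'G_{ii}/2-(\log B)/s'$ gives
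$$\Phi(G)\le\frac{s'}{2B}\operatorname{tr}G+\frac{\log B}{s'}.$$
Jensen's inequality gives $\Phi\ge0$. Since $I\preceq T^{-1}\preceq\lambda_n^{-1}I$, every kernel satisfies
$$-\frac{\operatorname{tr}G}{2\gamma\lambda_n}\le J(G)\le2\gamma\log B-\frac{1-\gamma s}{4\gamma}\operatorname{tr}G. \tag{14}$$
So superlevel sets are compact, and a maximizer exists. By first-order optimality and (5), a kernel $G$ is a maximizer exactly when
$$M_G\preceq0\quad\text{and}\quad M_GG=0. \tag{15}$$

*Uniqueness.* The constant function is an eigenvector of $M_G$ with eigenvalue $s-1/\gamma\ne0$. By (15), every maximizer is therefore centered, meaning $G1=0$. A centered kernel is determined by its squared distances. So the difference $D$ of two distinct maximizers has
$$D(x,x)+D(x',x')-2D(x,x')\ne0$$
for some $x,x'$. With positive probability a batch contains both views, and then $\Pi D_{\mathbf x}\Pi\ne0$. By Proposition 1, $J$ is strictly concave on the segment between the two maximizers, which is impossible.

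*Rank.* For every $G$ we have $M_G\preceq I-\gamma^{-1}T^{-1}$. By (A2), the right side has fewer than $d$ nonnegative eigenvalues. Hence $\dim\ker M_G<d$, and in particular $\operatorname{rank}G^*<d$.

*Other equilibria.* Let $\theta$ be an equilibrium with $G=G_\theta\ne G^*$. By (6), $M_G\theta=0$. Since $\dim\ker M_G<d$, there is a unit vector $\mathbf e\in\mathbb R^d$ with $\theta(x)\cdot\mathbf e=0$ for all $x$.

By (15), $M_G$ has a positive eigenvalue. The operator $\gamma TM_G$ is similar to $\gamma T^{1/2}M_GT^{1/2}$, so it has an eigenvector $v$ with eigenvalue $\lambda>0$. This vector satisfies $\langle v,M_Gv\rangle=\frac\lambda\gamma\langle v,T^{-1}v\rangle>0$.

The encoder $\theta+tv\mathbf e$ has kernel $G+t^2v\otimes v$. So $J$ increases by $\frac12t^2\langle v,M_Gv\rangle+o(t^2)$.

For instability, note that $P$ is Lipschitz. The Hessian of $\Phi$ on the open cone is semidefinite, so Proposition 1 and Cauchy–Schwarz give $|\Phi''[D,D']|\le\frac12\|D\|_\infty\|D'\|_\infty$. Integrating, extending by continuity and averaging over batches gives
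$$\|M_G-M_{G'}\|_{\rm op}\le\|G-G'\|_\infty/\min\mu. \tag{16}$$
Therefore $\mathcal V_{\pi_\infty}(\theta+tv\mathbf e)=t\lambda v\mathbf e+O(t^2)$, and the linearization has the eigenvalue $\lambda>0$. ∎

### A.4 Proof of Theorem 2

*Step 1: finitely many prototypes.* Almost surely, $\pi_K\to\pi_\infty$ weakly and $\int e^{j|c|}d\pi_K$ converges for every integer $j$. Then (1) converges locally uniformly in $(a,\theta)$. Its minimizers are locally uniformly bounded by the Jensen bound in A.2. The limiting minimizer is unique, so they converge locally uniformly in $\theta$. The same follows for every $\bar c_i$ and for $\nabla\Lambda$. There are finitely many possible batches. Hence the directions in (3) converge to their Gaussian counterparts uniformly on bounded sets.

*Step 2: constants.* Use the coordinates $U=(\gamma T)^{-1/2}\theta$, and put
$$\Delta(U)=J(G^*)-J(G_\theta),\qquad R(U)=\gamma T^{1/2}M_{G_\theta}T^{1/2}\preceq\gamma T-I .$$
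By (6), the Gaussian mean direction in these coordinates is $-\nabla\Delta(U)=R(U)U$. If $U^*$ represents $G^*$, then (5) gives
$$2\Delta(U)\le\lambda_{\max}(R(U))\,\|U^*\|^2+\|U\|\,\|\nabla\Delta(U)\|. \tag{17}$$

By (14), the set $\Omega=\{\Delta\le\Delta(U_{\rm init})+2\}$ and its unit neighborhood lie in a ball of radius $N^{O(1)}$. By (16), (17) and Step 1, there is an integer $H=N^{O(1)}$ with $H\ge\max\{4N^3,\Delta(U_{\rm init})\}$ such that, on this ball:

1. $\Delta$, $\nabla\Delta$ and $R$ are $H$-Lipschitz.
2. For large $K$, every stochastic direction has norm at most $H$.
3. If $\Delta(U)\ge\epsilon/2$ and $\|\nabla\Delta(U)\|\le1/H$, then $\lambda_{\max}(R(U))\ge1/H$.

Set
$$S=500H^6,\qquad\sigma=\frac1{1000H^6S^2},\qquad\omega=H^2\sigma^2,\qquad L=\lceil H/\omega\rceil,\qquad l_0=\lfloor\epsilon/(8\omega)\rfloor .$$
We run $L$ rounds of $S/\eta$ steps, where the integer $1/\eta$ is chosen below. Each perturbation has norm $\sigma/N$ in $\theta$, hence at most $\sigma$ in $U$. For the analysis, stop the process if it leaves $\Omega$.

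*Step 3: a good event.* In a given round, let $\hat U$ be the state before the perturbation and $U_0$ the state after it. Let $v$ be a unit top eigenvector of $R(\hat U)$, and let $\lambda$ be the positive part of its eigenvalue.

Choose a unit $\mathbf e\in\mathbb R^d$ such that the function $\hat U\mathbf e$ is orthogonal to the top $\min\{d-1,n\}$ eigenvectors of $R(\hat U)$. These include $v$, because (A1)–(A2) force $d\ge2$. All remaining eigenvalues are at most $\gamma\lambda_d-1\le-1/H$, so
$$\|\hat U\mathbf e\|\le H\|\nabla\Delta(\hat U)\|. \tag{18}$$

Call the round *good* if $\langle v,U_0\mathbf e\rangle\ge\sigma/H$. A coordinate of a uniform unit vector in $\mathbb R^{nd}$ exceeds $1/(4\sqrt{nd})$ with probability at least $1/4$. Since $H\ge4N\sqrt{\gamma nd}$, each round is good with conditional probability at least $1/4$. We count rounds after stopping as good.

By the Azuma–Hoeffding inequality, every block of $l\ge l_0$ consecutive rounds contains at least $l/8$ good ones, except with probability $L^2e^{-l_0/32}\le\epsilon/2$.

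Write the steps of a round as $U_{t+1}=U_t+\eta(R(U_t)U_t+\zeta_t)$. For large $K$, we have $\|\zeta_t\|\le2H$ and $\|\mathbb E[\zeta_t\mid\text{past}]\|\le\eta$. Consider the three sums
$$\eta\sum_{j<t}\zeta_j,\qquad\eta\sum_{j<t}\langle\nabla\Delta(U_j),\zeta_j\rangle,\qquad\eta\sum_{j<t}(1+\eta\lambda)^{-j-1}\langle v,\zeta_j\mathbf e\rangle .$$
Each has drift at most $\eta SH$ and a martingale part with second moment at most $4\eta SH^4$. By Doob's inequality, we can choose $1/\eta=H^{O(1)}$ so that, except with probability $\epsilon/2$, all three sums have norm at most $\sigma^2$ at all times in all rounds. We also require $\eta SH^3\le\sigma^2$. From now on, we work outside the two exceptional events.

*Step 4: the change in one round.* Let $\Gamma_t=\eta\sum_{j<t}\|\nabla\Delta(U_j)\|^2$ and $\Gamma=\Gamma_{S/\eta}$. Taylor's formula and Cauchy–Schwarz give
$$\Delta(U_t)\le\Delta(U_0)-\Gamma_t+2\sigma^2,\qquad\|U_t-\hat U\|\le2\sigma+\sqrt{\eta t\,\Gamma}. \tag{19}$$
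One of the first $1/\eta$ iterates has gradient norm at most $\sqrt\Gamma$. Hence
$$\|\nabla\Delta(\hat U)\|\le2H(\sigma+\sqrt\Gamma). \tag{20}$$
The perturbation raises $\Delta$ by at most $\sigma\|\nabla\Delta(\hat U)\|+H\sigma^2/2$. Using $2H\sigma\sqrt\Gamma\le\Gamma/2+2\omega$, we obtain
$$\Delta(U_{S/\eta})-\Delta(\hat U)\le4\omega-\Gamma/2. \tag{21}$$

*Step 5: good rounds make progress.* We claim that $\Gamma>100\omega$ in every good round with $\Delta(\hat U)\ge\epsilon/2$. Suppose otherwise. Then (18)–(20) give
$$\|\nabla\Delta(\hat U)\|\le21H^2\sigma\le1/H,\qquad\|U_t-\hat U\|\le11H\sqrt S\,\sigma,\qquad\|U_t\mathbf e\|\le32H^3\sqrt S\,\sigma .$$
In particular, $\lambda\ge1/H$. The numbers $z_t=\langle v,U_t\mathbf e\rangle$ satisfy
$$z_{t+1}=(1+\eta\lambda)z_t+\eta\big\langle v,(R(U_t)-R(\hat U))U_t\mathbf e\big\rangle+\eta\langle v,\zeta_t\mathbf e\rangle .$$
The middle inner product is at most $352H^5S\sigma^2$ in absolute value. Therefore
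$$(1+\eta\lambda)^{-t}z_t\ge\sigma/H-352H^5S^2\sigma^2-\sigma^2\ge\sigma/(2H).$$
At $t=S/\eta$, Bernoulli's inequality gives $z_t\ge S\sigma/(2H^2)$. But $\langle v,\hat U\mathbf e\rangle=0$, so $z_t\le\|U_t-\hat U\|\le11H\sqrt S\,\sigma$. This contradicts $\sqrt S>22H^3$.

*Step 6: conclusion.* Call a round *high* if it starts with $\Delta\ge\epsilon/2$. By (21), no round raises $\Delta$ by more than $4\omega$. By Steps 3 and 5, any $l\ge l_0$ consecutive high rounds lower $\Delta$ by at least $(50/8-4)\omega l\ge2\omega l$.

As long as all rounds are high, each ends with $\Delta\le\Delta(U_{\rm init})+\epsilon/2$. Once some round is not high, that round and all later ones end with
$$\Delta\le\epsilon/2+4\omega l_0\le\epsilon,$$
as one sees by counting from the most recent round that was not high. Within a round, $\Delta$ exceeds its starting value by at most $H\sigma+2\sigma^2<1$. Each move has length at most one, so by induction the process never leaves $\Omega$ and is never stopped.

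Finally, not all $L$ rounds can be high, because $2\omega L>\Delta(U_{\rm init})$. Hence the last iterate has $\Delta\le\epsilon$. ∎

### A.5 Proof of Theorem 3

**(a)** Since $G^*$ is centered, $\theta^*$ is constant exactly when $G^*=0$. By (15), this is equivalent to $M_0\preceq0$. At $G=0$ we have $P_{ij}=1/B$, so $P_0f=f/B+(1-1/B)\mathbb Ef$. On constants, $M_0$ is negative by (A1). On centered functions it equals $(1-\beta/B)I-\gamma^{-1}T^{-1}$, which gives the criterion.

**(b)** If $g$ is a combination of the coordinates of $\theta^*$, then $M_{G^*}g=0$. Hence $\langle g,T^{-1}g\rangle\le\gamma\|g\|^2$. The first claim follows from $\|g\|^4\le\langle g,Tg\rangle\langle g,T^{-1}g\rangle$. The second follows from $M_{G^*}\preceq0$ and $\langle g,T^{-1}g\rangle\le\|g\|^2/\rho$.

**(c)** Let $G$ maximize $J$ among kernels with range in $\mathcal C$. The matrix $G_{\mathbf x}$ depends only on the classes of the batch elements. So $P_G$ preserves $\mathcal C$, and $M_G$ preserves both $\mathcal C$ and $\mathcal C^\perp$. Restricted optimality gives $M_GG=0$ and $M_G\preceq0$ on $\mathcal C$. On $\mathcal C^\perp$ we have $M_G\preceq I-\gamma^{-1}T^{-1}\preceq0$. By (15), $G=G^*$.

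For the margin, let $\delta=|\theta^*(A)-\theta^*(A')|$ and
$$g=\frac{1_A}{\mu(A)}-\frac{1_{A'}}{\mu(A')},\qquad\|g\|^2=\frac1{\mu(A)}+\frac1{\mu(A')}.$$
Fix a batch. Let $u$ be its number of elements from $A$ divided by $B\mu(A)$, and define $u'$ likewise for $A'$. Put
$$\psi(z)=\log\int e^{z\cdot c-\beta\ell(a+Y)}\,d\pi_\infty(c).$$
Let $w,w'$ be the densities $e^{z\cdot c-\beta\ell(a+Y)-\psi(z)}$ at $z=\theta^*(A)$ and $z=\theta^*(A')$. These are the pseudo-labels of any batch elements from the two classes.

Since $\ell(a+Y)$ is convex in $c$, the Brascamp–Lieb inequality gives $\nabla^2\psi\preceq I$. Consequently,
$$\int\sqrt{ww'}\,d\pi_\infty\ge e^{-\delta^2/8}\ge1-\delta^2/8 .$$
We have $\bar w\ge\mu(A)uw+\mu(A')u'w'$, so Cauchy–Schwarz gives $(\sqrt{uw}+\sqrt{u'w'})^2\le\|g\|^2\bar w$. Therefore
$$\frac1B\sum_{ij}P_{ij}g(x_i)g(x_j)=\int\frac{(uw-u'w')^2}{\bar w}\,d\pi_\infty\le\|g\|^2\Big[(\sqrt u-\sqrt{u'})^2+\sqrt{uu'}\,\frac{\delta^2}4\Big].$$

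Now average over batches. We have $\mathbb E\sqrt{uu'}\le1$. Since $|\sqrt u-1|\le|u-1|$, we also have
$$\mathbb E(\sqrt u-\sqrt{u'})^2\le2\operatorname{Var}u+2\operatorname{Var}u'\le2\|g\|^2/B .$$
Comparing with (b) gives
$$\frac1\beta\Big(1-\frac1{\gamma\rho}\Big)\le\frac{2\|g\|^2}B+\frac{\delta^2}4,$$
which is the stated bound. ∎
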